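# EXACT POOLING AND STATISTICAL QUERIES: THE LATENT DIMENSION OF JANOSSY POOLING NETWORKS AND LINEAR TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Janossy pooling networks and linear Transformers see their input only through finitely many averages. With unrestricted feature maps and readouts, these averages are exact real numbers whose low-order digits can carry unlimited information. We show that this exactness gives at most a polynomial advantage for statistical functionals that are stable in total variation. For every fixed arity $r$ and number of pooling stages $L$, the latent dimension needed for uniform approximation is polynomially equivalent to the complexity of the functional under $L$ rounds of $r$-wise statistical queries. The network need not be continuous, and the polynomial does not depend on the input dimension. For unary pooling, which includes linear Transformers, we give a randomized simulation that is polynomial in the depth as well. Three consequences follow. Pooling stages form a strict exponential hierarchy that no fixed arity can shortcut. On inputs of bounded density, higher arity can be removed at polynomial cost. Statistical query lower bounds become approximation lower bounds for linear Transformers of any depth and precision. The main tool is a theorem on the fibers of polynomial maps whose bounds are independent of the coefficients and of the number of variables.

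## 1 INTRODUCTION

Many architectures for sets and distributions alternate between computing features and averaging them. DeepSets (Zaheer et al., 2017) average features of single elements. Relational networks (Santoro et al., 2017) and Janossy pooling networks (Murphy et al., 2019) average features of pairs or $r$-tuples. Linear Transformers (Katharopoulos et al., 2020) average once per layer, so that later features depend on earlier averages. Each model is governed by its arity, its number of pooling stages, and its latent dimension.

Lower bounds on the latent dimension are hard to obtain when the feature maps and readouts are unrestricted, because one exact average can distinguish any finite family of inputs. Zweig & Bruna (2022) obtain an exponential bound by requiring complex-analytic maps. Other work limits the numerical precision (Sanford et al., 2024; Bhattacharyya, 2026). Recently, Anonymous (2026) showed that distribution-valued inputs allow exponential bounds for arbitrary continuous maps: a functional computed by one linear attention layer is hard for Janossy pooling of any fixed arity. That result concerns one pooling stage and one target, which is a Lipschitz functional multiplied by a factor larger than $4^d$. Its authors ask about intermediate equivariant layers, about deeper Transformers, and about broader classes of hard functionals. These are parts of one question:

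*Which stable functionals can pooling networks approximate with polynomial latent dimension, and how does the answer depend on the arity and the number of stages?*

We answer it in terms of the statistical query (SQ) model of Kearns (1998), in which features are bounded and their averages are known only up to an adversarial error. Our contributions are as follows.

- We prove that every $r$-ary network with $L$ stages can be simulated by $L$ rounds of $r$-wise statistical queries. The simulation returns the exact output of the network on a slightly contaminated input. For fixed $r$ and $L$, this determines the latent dimension of every stable functional up to a polynomial.
- For $r=1$, we give a second simulation whose cost is also polynomial in $L$. It applies to linear Transformers of arbitrary depth.
- We show that a small linear Transformer with $L+1$ pooling stages computes a $[0,1]$-valued, $\mathrm{poly}(d)$-Lipschitz functional that $L$ stages of any fixed arity cannot approximate without exponential latent dimension. By contrast, unary pooling matches any fixed arity on inputs of bounded density.
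- We prove that a polynomial map of bounded degree has many points whose fibers can be reached exactly, by a small correction, from any point with approximately the same low-degree statistics.

## 2 RELATED WORK

**Expressivity of invariant networks.** For sets of fixed size $N$, latent dimension polynomial in $N$ and $d$ suffices for universality (Wang et al., 2024; Dym & Gortler, 2025). Topological arguments give polynomial lower bounds (Wagstaff et al., 2022; Syed et al., 2026). The work closest to ours is Anonymous (2026), whose formulation on probability measures we adopt. Its lower bound for arity $r$ uses spherical harmonics and the Borsuk–Ulam theorem. Ours has a smaller constant in the exponent, but it covers multiple stages and needs no exponential normalization.

**Statistical queries.** Many SQ lower bounds are known, for example for parities (Kearns, 1998) and Gaussian mixtures (Diakonikolas et al., 2017). Blum et al. (2003) introduced $r$-wise queries. Feldman & Ghazi (2017) separated consecutive arities and reduced $r$-wise to unary queries for distributions of bounded density. Kasiviswanathan et al. (2011) separated adaptive from nonadaptive queries using masked parities, and our hard family chains that idea. All of these lower bounds depend on a positive error tolerance. Sufficiently precise sample averages can escape SQ limitations (Abbe et al., 2021).

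**Architecture separations.** Sanford et al. (2024) use pointer chasing to bound the depth of kernel-based attention with bounded precision. Bhattacharyya (2026) separates stacked DeepSets from Set Transformers when sums are noisy, and observes that a noiseless sum can encode an entire Boolean multiset. Our results show that, for stable functionals and a fixed number of stages, tolerance to noise can be derived rather than assumed.

**Strength of polynomials.** Schmidt (1985) related the singular locus of a form to its strength, the least number of reducible forms that sum to it. Lemma 4.2 is a metric version of the differentiation arguments used for such results; see also Cohen & Moshkovitz (2023). Lemma 4.3 uses the idea of detecting strength through restrictions to small subspaces (Bik et al., 2019; Kazhdan & Ziegler, 2020). We prove both lemmas from scratch, with the norm bounds we need.

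## 3 SETUP AND MAIN RESULTS

**Notation.** Let $\Omega\subset\mathbb R^d$ be compact, and let $\mathcal P(\Omega)$ be its Borel probability measures. We write $\mathrm{TV}$ for total variation distance, with values in $[0,1]$, and $W_1$ for the Wasserstein distance induced by the $\ell_1$ norm. For $\Lambda\ge1$, a functional $F:\mathcal P(\Omega)\to\mathbb R$ is *$\Lambda$-stable* if it is weak-$*$ continuous and
$$|F(\rho)-F(\rho')|\le\Lambda\,\mathrm{TV}(\rho,\rho').$$
Every $W_1$-Lipschitz functional is stable, since $W_1\le\operatorname{diam}(\Omega)\,\mathrm{TV}$. The symbol $C_r$ denotes a constant that depends only on $r$ and may change between statements.

### 3.1 Pooling networks and statistical queries

An $r$-ary pooling network with $L$ stages and latent dimension $M$ computes
$$z_\ell(\rho)=\int\phi_\ell\big(x_1,\dots,x_r;\,z_1(\rho),\dots,z_{\ell-1}(\rho)\big)\,\mathrm d\rho^{\otimes r}\in\mathbb R^M,\qquad g(\rho)=\psi\big(z_1(\rho),\dots,z_L(\rho)\big).$$
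We require only that $\phi_\ell(\,\cdot\,;z)$ be bounded and Borel for each $z$. The dependence on $z$ and the readout $\psi$ are arbitrary. We denote this class by $\mathcal G^{(r)}_{L,M}$. Janossy pooling is the case $L=1$.

A linear Transformer alternates tokenwise maps with residual attention layers and ends with a pooling step and a readout. A head with query, key and value features $\mathbf q,\mathbf k,\mathbf v$ returns $\big(\int\mathbf v\mathbf k^\top\mathrm d\rho\big)\mathbf q(x)$. Each token state is therefore a function of $x$ and of earlier pooled matrices. With $L$ layers and $H$ heads, the model belongs to $\mathcal G^{(1)}_{L+1,M}$, where $M$ is the larger of $Hd_kd_v$ and the final pooled dimension. DeepSets with equivariant mean-pooling layers are also unary networks.

An *$(r,L,Q,\tau)$-algorithm* accesses $\rho$ in $L$ rounds. In each round it uses the earlier answers to choose at most $Q$ Borel queries $f:\Omega^r\to[-1,1]$. An answer is *valid* if it is within $\tau$ of $\int f\,\mathrm d\rho^{\otimes r}$. Algorithms are deterministic unless stated otherwise.

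We compare three measures of complexity.

- $\mathsf M_{r,L}(F,\varepsilon)$ is the least $M$ for which some $g\in\mathcal G^{(r)}_{L,M}$ satisfies $\sup_\rho|g(\rho)-F(\rho)|\le\varepsilon$.
- $\mathsf M^{\mathrm c}_{r,L}(F,\varepsilon)$ is the same quantity when all $\phi_\ell$ and $\psi$ must be jointly continuous.
- $\mathsf{SQ}_{r,L}(F,\varepsilon)$ is the least $Q$ for which some $(r,L,Q,1/Q)$-algorithm estimates $F(\rho)$ within $\varepsilon$, for all $\rho$ and all valid answers.

### 3.2 Main results

**Simulation of exact pooling.** The first theorem makes no reference to a target functional. Its bounds do not depend on $|\Omega|$.

**Theorem 3.1 (Simulation).** *Let $\Omega$ be finite, $g\in\mathcal G^{(r)}_{L,M}$, and $a\in(0,\frac12]$. There is an $(r,L,Q,1/Q)$-algorithm with $Q\le(M/a)^{C_r^L}$ such that, for every $\rho$ and all valid answers, the output equals*
$$g\big((1-a)\rho+a\nu\big)\qquad\text{for some }\nu\in\mathcal P(\Omega).$$

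**Theorem 3.2 (Characterization of latent dimension).** *Let $\Omega$ be compact, let $F$ be $\Lambda$-stable, and let $\varepsilon\ge0$ and $\delta\in(0,1]$. Then*
$$\mathsf M_{r,L}(F,\varepsilon+\delta)\ \le\ \mathsf{SQ}_{r,L}(F,\varepsilon+\delta)\ \le\ \left(\frac{2\Lambda\,\mathsf M_{r,L}(F,\varepsilon)}{\delta}\right)^{C_r^L}.$$
*The same inequalities hold with $\mathsf M^{\mathrm c}_{r,L}$ in place of $\mathsf{SQ}_{r,L}$.*

Thus, for fixed $r$ and $L$, arbitrary networks, continuous networks, and networks that keep logarithmically many bits of each average are polynomially equivalent. Both the arity and the number of stages are preserved.

*Remark 3.3.* The contamination cannot be omitted. One generic feature separates any finite family of measures, so $M=1$ suffices on such a family even when it is exponentially hard for statistical queries. For the same reason, the uniform norm cannot be replaced by an average over an arbitrary distribution of inputs. For continuous networks, uniform accuracy on $\mathcal P(\Omega)$ is equivalent to accuracy on sequences of all lengths, because empirical measures are dense.

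For unary networks, a different argument gives polynomial dependence on the depth.

**Theorem 3.4 (Unary networks of any depth).** *Let $\Omega$ be finite, $g\in\mathcal G^{(1)}_{L,M}$, and $a\in(0,\frac12]$. There is a randomized $(1,L,LM+1,\tau)$-algorithm, with $\tau=ca^2/(L^6M^3)$ for a universal $c>0$, that has the following property. For every $\rho$, with probability at least $9/10$, all valid answers lead to an output $g(\mu)$ with $\mathrm{TV}(\mu,\rho)\le a$.*

**Stages versus arity.** Our first application shows that every stage matters.

**Theorem 3.5 (Stage hierarchy).** *Fix $r,L\ge1$. There is $c>0$ such that, for all large $d$, some $F_L:\mathcal P([0,1]^d)\to[0,1]$ is $d^{O(L)}$-Lipschitz in $W_1$ and satisfies:*

- *For $M\le2^{cd}$, every $g\in\mathcal G^{(r)}_{L,M}$ has $\sup_\rho|g(\rho)-F_L(\rho)|>1/3$.*
- *$F_L$ is exactly represented by an $L$-layer, single-head linear Transformer with $d_k\le d$, $d_v=1$, and scalar final pooling. Its tokenwise maps are ReLU networks of constant depth and width $O(d)$, and its weights have magnitude at most $d^2$. In particular, $F_L\in\mathcal G^{(1)}_{L+1,d}$.*

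Arity behaves differently.

**Corollary 3.6 (Collapse of arity on bounded densities).** *Let $F$ be $\Lambda$-stable with $\mathsf M_{r,L}(F,\varepsilon)\le M$. Fix $\nu\in\mathcal P(\Omega)$, $\Gamma\ge1$ and $\delta\in(0,1]$. Some unary network with $L$ stages and latent dimension at most $\Gamma^{2r}(2\Lambda M/\delta)^{C_r^L}$ approximates $F$ within $\varepsilon+\delta$ on all $\rho\le\Gamma\nu$.*

**Limits at every depth.** Theorem 3.4 transfers randomized SQ lower bounds for stable functionals to linear Transformers. We illustrate this with the classical bound for parities.

**Corollary 3.7.** *On $\Omega=\{-1,1\}^d$, let $F(\rho)=\max_{S\ne\emptyset}\big|\int\prod_{i\in S}x_i\,\mathrm d\rho\big|$. If $g\in\mathcal G^{(1)}_{L,M}$ approximates $F$ uniformly within $1/4$, then $LM\ge c\,2^{d/14}$ for a universal $c>0$.*

Section 4 explains the arguments. Appendices A and B contain the complete proofs.

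## 4 PROOF SKETCHES

On a finite domain, one stage of $r$-ary pooling is a polynomial map of degree $r$ in the vector $\rho$. We want to find, from approximate statistics of $\rho$, one fiber of this map that passes close to every input with those statistics.

Querying a normalized basis of the pooled features is not enough. The exact values of $x_1$ and $x_1^2+\epsilon x_2$ determine $x_2$, however small $\epsilon$ is. One must subtract the product $x_1\cdot x_1$ and rescale what remains. Repeating this operation until the system is well conditioned can take an unbounded number of steps, since the coefficients may occupy arbitrarily many scales. We show that one such step per degree suffices, provided the fiber is chosen carefully.

### 4.1 Elementary polynomial analysis

Let $X$ be a finite-dimensional real normed space. Let $\mathscr P_r(X)$ be the polynomials of degree at most $r$, with norm $\|q\|=\sup_{\|x\|\le1}|q(x)|$. We write $q^{[r]}$ for the homogeneous part of degree $r$, and $Dq(y)\in X^*$ for the differential. A *form* is a homogeneous polynomial. For a subspace $V\subset\mathscr P_r(X)$, set
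$$\Delta_V(y,y')=\sup\{|q(y)-q(y')|:q\in V,\ \|q\|\le1\}.$$

**Lemma 4.1 (Standard facts).**

1. *(Chebyshev and Markov.) A univariate polynomial of degree at most $N$ that is bounded by $1$ on $[-1,1]$ is bounded by $4^N$ on $[-2,2]$. Its derivative is bounded by $N^2$ on $[-1,1]$.*
2. *(Polarization.) There is $\kappa\ge1$, depending only on $r$, such that every $q\in\mathscr P_r(X)$ can be written as $\sum_{k=0}^rT_k(x,\dots,x)$, with $T_k$ symmetric and $k$-linear and $\sum_k\|T_k\|\le\kappa\|q\|$. Moreover, $q$ is $\kappa\|q\|$-Lipschitz on the ball of radius $3$.*
3. *(Auerbach.) Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.*
4. *For a subspace $H\subset X$, the translates $q(\cdot+h)$, with $q\in V$ and $h\in H$, span a space of dimension at most $\dim V\,(\dim H+1)^r$.*

See Borwein & Erdélyi (1995) for (1) and Wojtaszczyk (1991) for (3). Fact (2) follows from (1) and the polarization identity, and (4) follows by expanding in the coordinates of $h$.

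### 4.2 Proof sketch of Theorems 3.1 and 3.2

**Step 1: Small gradients force products.** Call a form of degree $r$ a *product* if it equals $\alpha\beta$ for forms $\alpha,\beta$ of positive degree. At a suitable point, a polynomial with a small gradient is a short sum of products, up to lower-order terms and a small remainder.

**Lemma 4.2 (Local decomposition).** *Let $r\ge1$, let $W\subset\mathscr P_r(X)$ have dimension at most $m$, and let $\eta\in(0,1]$. Put $K=(2m/\eta)^{C_r}$. There are $x_0$ with $\|x_0\|\le\eta$, and $e_1,\dots,e_k$ in the unit ball with $k\le m$, such that the following holds whenever $\|y-x_0\|\le1/K$. There is a space $U_y$, spanned by at most $2rm^2$ forms of degrees between $1$ and $r-1$, such that every $q\in W$ satisfies*
$$q^{[r]}=\tilde q+(\text{a sum of at most }rm\text{ products with factors in }U_y),\qquad\|\tilde q\|\le K\max_j|Dq(y)e_j|.$$

**Step 2: A small subspace detects products.** For a subspace $E\subset X$, let $R_s(q;E)$ be the distance, in the norm of $\mathscr P_r(E)$, from $q^{[r]}|_E$ to the sums of at most $s$ products. For a space $U$ spanned by forms, let $U^{(2)}$ be the span of the degree-$r$ products with factors in $U$.

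**Lemma 4.3 (Witness subspace).** *Let $r,s\ge1$, let $V\subset\mathscr P_r(X)$ have dimension at most $m$, and put $K=(2ms)^{C_r}$. There are a subspace $E\subset X$ and a space $U$ spanned by forms of degree less than $r$, both of dimension at most $K$, such that every $q\in V$ satisfies*
$$q^{[r]}\in\tilde q+U^{(2)}\quad\text{for some }\tilde q\text{ with }\|\tilde q\|\le K\,R_s(q;E).$$

The norm of $\tilde q$ is taken over all of $X$, although the bound involves only $E$.

**Step 3: Fibers that can be reached exactly.** Call $y$ an *$(\eta,\tau)$-anchor* for $(V,V^+,E)$ if, for every $y'$ with $\|y'\|\le2$ and $\Delta_{V^+}(y,y')\le\tau$, there is $t\in E$ with
$$\|t\|\le\eta,\qquad\Delta_V(y,y'+t)=0.$$
At an anchor, approximate agreement on $V^+$ can be corrected to exact agreement on $V$.

**Proposition 4.4 (Existence of anchors).** *Let $V\subset\mathscr P_r(X)$ have dimension at most $m$, where $m\ge2$. There are subspaces $V^+\subset\mathscr P_r(X)$ and $E\subset X$, of dimension at most $m^{C_r}$, with the following property. For every $\eta\in(0,\frac12]$, every $x\in X$, and every subspace $H\subset X$ of dimension at most $m$, there is $t_0\in E$ with $\|t_0\|\le\eta$ such that every point of $x+t_0+H$ is an $\big(\eta,(\eta/m)^{C_r}\big)$-anchor for $(V,V^+,E)$.*

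The proof is by induction on the degree. We first match all relevant lower-degree polynomials exactly, including the factors in $U$. By Step 2, the remaining discrepancy in $q$ is a small multiple of $R_s(q;E)$. By Step 1, the gradient of $q$ is large enough to remove it.

**Step 4: Passing through the stages.** The algorithm keeps an anchor for the features used so far. Its exact pooled values determine the features of the next stage. We move slightly to obtain an anchor for the enlarged system, and then restore the earlier pooled values by a correction in the previous space $E$. Taking that space as $H$ ensures that the correction preserves the new anchor property. A small amount of added mass keeps all measures nonnegative. This proves Theorem 3.1, and Theorem 3.2 follows by discretizing $\Omega$.

### 4.3 Proof sketch of Theorem 3.4

The corrections above must shrink from stage to stage. For linear features we avoid this loss. We fix a prior on inputs and follow the posterior means. At each stage we truncate an Auerbach basis of the features in $L^1$ of the current measure, which discards little mass. The residual error is then removed by a bounded reweighting. These losses add over the stages, and the minimax theorem removes the prior.

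### 4.4 Proof sketch of Theorem 3.5

Let $n=\lfloor(d-L-2)/2\rfloor$. Write a token as $x=(u,e,p,y)$, with $u,e\in[0,1]^n$, $p\in[0,1]^{L+1}$ and $y\in[0,1]$, ignoring a possible spare coordinate. Let $\sigma(t)=\operatorname{dist}(t,2\mathbb Z)$ on $[0,n+1]$, extended by constants. Starting from $\mathbf m_0=0$, define
$$c_\ell(x)=\min\big\{p_\ell,\ \sigma\big(y+\langle u,\mathbf m_{\ell-1}\rangle\big)\big\},\qquad\mathbf m_\ell=n(L+1)\int c_\ell(x)\,e\,\mathrm d\rho(x),\tag{1}$$
$$F_L(\rho)=\min\Big\{1,\ (L+1)\int c_{L+1}\,\mathrm d\rho\Big\}.$$
On the hard inputs, $\mathbf m_\ell$ is a binary string masked by parities of $\mathbf m_{\ell-1}$. A Fourier estimate shows that a round of $r$-wise queries uncovers only one new string. Theorem 3.1 transfers this limitation to exact networks.

## 5 CONCLUDING REMARKS

For stable functionals and a fixed arity and depth, latent dimension and statistical query complexity agree up to a polynomial. Questions about unrestricted pooling networks thereby reduce to questions about bounded, noisy averages. In particular, each additional stage can save an exponential factor, while fixed arity saves only a polynomial factor in the bounded-density setting of Corollary 3.6.

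**Limitations.** For $r\ge2$, our exponent grows exponentially with $L$, and we do not know whether the polynomial dependence of Theorem 3.4 extends to this case. The simulations bound the number and precision of the averages, but not the cost of computing the feature maps. Full softmax self-attention lies outside our model. Finally, our results concern the uniform norm and do not settle the $L^2$ conjecture of Anonymous (2026).

## A SIMULATION OF EXACT POOLING

### A.1 Fibers of polynomial maps

*Proof of Lemma 4.2.* Let $k$ be the maximum over $z\in X$ of $\dim\{Dq(z):q\in W\}$. If $k=0$, all elements of $W$ are constant and there is nothing to prove. Otherwise, fix $p_1,\dots,p_k\in W$ whose differentials are independent somewhere. For a tuple $\mathbf e=(e_1,\dots,e_k)$ in the unit ball, put
$$J_{\mathbf e}(z)=\det[Dp_i(z)e_j]_{i,j\le k}.$$
This polynomial has degree at most $N=mr$.

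*Choice of the point.* Let $S(t)>0$ be the maximum of $|J_{\mathbf e}(z)|$ over all $\mathbf e$ and all $\|z\|\le t$. Chebyshev's inequality on lines through the origin gives $S(\eta)\le4^NS(\eta/2)$. Divide $[\eta/2,\eta]$ into $2N$ intervals of length $\gamma=\eta/(4N)$. One of them, $[t,t+\gamma]$, satisfies $S(t+\gamma)\le2S(t)$.

Choose $x_0$ and $\mathbf e$ attaining $S:=S(t)$, and write $J=J_{\mathbf e}$. Every $J_{\mathbf e'}$ is bounded by $2S$ within distance $\gamma$ of $x_0$. Markov's inequality then gives $|J(y)|\ge S/2$ whenever $\|y-x_0\|\le\gamma/(8N^2)$. Fix such a $y$.

*A bounded family of differentials.* Given $q\in W$ and $z$ near $y$, define $c_1(z),\dots,c_k(z)$ by requiring that
$$\omega(z)=Dq(z)+\sum_ic_i(z)Dp_i(z)\qquad\text{satisfy}\qquad\omega(z)e_j=Dq(y)e_j\quad(j\le k).$$
Since $J(z)\ne0$, the $c_i$ are uniquely determined, analytic in $z$, and linear in $q$. They vanish at $z=y$.

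By maximality of $k$, the functional $\omega(z)$ lies in the span of the $Dp_i(z)$. For $\|u\|\le1$, Cramer's rule therefore gives
$$\omega(y+\lambda u)\,u=\sum_j\big(Dq(y)e_j\big)\,\frac{J_{\mathbf e(j,u)}(y+\lambda u)}{J(y+\lambda u)},\tag{2}$$
where $\mathbf e(j,u)$ is $\mathbf e$ with $e_j$ replaced by $u$. The numerators and the denominator are polynomials in $\lambda$, bounded by $2S$ for $|\lambda|\le\gamma/2$. By Markov's inequality, their coefficients of order $i$ are at most $2S(2N^2/\gamma)^i$ in magnitude. The constant term of the denominator has magnitude at least $S/2$. Hence the coefficient of $\lambda^{r-1}$ in (2) has magnitude at most $K\max_j|Dq(y)e_j|$.

*The decomposition.* Let a superscript $(b)$ denote the homogeneous Taylor term of degree $b$ at $y$. By the definition of $\omega$, the same coefficient equals
$$r\,q^{[r]}(u)+\sum_{i=1}^k\sum_{b=1}^{r-1}(r-b)\,c_i^{(b)}(u)\,p_i^{(r-b)}(u).$$
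Define $r\tilde q(u)$ to be this expression. Let $U_y$ be spanned by all $p_i^{(b)}$ and $c_i^{(b)}$ with $1\le b<r$, as $q$ ranges over a basis of $W$. These are at most $r(m+m^2)$ forms, and the claimed decomposition follows. □

*Proof of Lemma 4.3.* For a form $\alpha$, let $T_\alpha$ be its symmetric multilinear form, and abbreviate $T_q=T_{q^{[r]}}$. Put $n=2sr^r+1$, so that $\binom nr\ge(n/r)^r>2sn^{r-1}$. Give $X^n$ the maximum norm. For $A=(a_1,\dots,a_n)$ and $I\subset[n]$, write $a_I=(a_i)_{i\in I}$.

Apply Lemma 4.2 with $\eta=1$ to
$$W=\operatorname{span}\{A\mapsto T_q(a_I):q\in V,\ |I|=r\}\subset\mathscr P_r(X^n).$$
We obtain a point $A_0$ and directions $e_j$ in the unit ball of $X^n$, a space $U_{A_0}$, and a constant $K_0$. Let $E\subset X$ be spanned by the components of $A_0$ and of the $e_j$. For $|I|=r$, let $\iota_I:X\to X^n$ place $x$ in the positions of $I$ and zero elsewhere. Let $U$ be the sum of the spaces $U_{A_0}\circ\iota_I$. Both $E$ and $U$ have dimension at most $(2ms)^{C_r}$.

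Fix $q\in V$ and any decomposition $q^{[r]}|_E=q_0+\sum_{l\le s}\alpha_l\beta_l$ into a remainder and products. On $E^n$, each function $T_q(a_I)-T_{q_0}(a_I)$ is a polynomial in the quantities $T_{\alpha_l}(a_{I'})$ and $T_{\beta_l}(a_{I''})$, where $I',I''\subset[n]$ have the appropriate sizes. There are at most $2sn^{r-1}$ such quantities. By the chain rule, the differentials at $A_0$ of these $\binom nr$ functions are linearly dependent on $E^n$.

Normalize the coefficients of a dependence so that $\max_I|\lambda_I|=\lambda_{I_0}=1$, and put $p(A)=\sum_I\lambda_IT_q(a_I)\in W$. Since $e_j\in E^n$, the derivative $Dp(A_0)e_j$ is unchanged when $T_q$ is replaced by $T_{q_0}$. Therefore
$$|Dp(A_0)e_j|\le rn^r\kappa\|q_0\|.$$
Lemma 4.2 gives $p\in\tilde p+U_{A_0}^{(2)}$ with $\|\tilde p\|\le K_0rn^r\kappa\|q_0\|$.

Now $p\circ\iota_{I_0}=q^{[r]}$ on all of $X$, and $\iota_{I_0}$ is an isometry. Thus the distance from $q^{[r]}$ to $U^{(2)}$ is at most $K\|q_0\|$. Take the infimum over decompositions. The distance to the finite-dimensional space $U^{(2)}$ is attained, which gives $\tilde q$. □

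We need one elementary surjectivity statement. It requires no quantitative bound on second derivatives.

**Lemma A.1.** *Let $w$ be a linear functional on $V\subset\mathscr P_r(X)$, and let $E\subset X$ be a subspace. Suppose that*
$$|w(q)|\le\zeta\,\|Dq(y+t)|_E\|\qquad\text{for all }q\in V\text{ and all }t\in E\text{ with }\|t\|\le\zeta.$$
*Then some $t\in E$ with $\|t\|\le\zeta$ satisfies $q(y+t)=q(y)+w(q)$ for all $q\in V$.*

*Proof.* For each admissible $t$, the Hahn–Banach theorem gives $e(t)\in E$ with $\|e(t)\|\le\zeta$ and $Dq(y+t)e(t)=w(q)$ for all $q\in V$. Set $t_0=0$ and $t_{i+1}=t_i+e(t_i)/n$ for $i<n$. All these points have norm at most $\zeta$. Taylor's theorem gives $q(y+t_n)=q(y)+w(q)+O_q(1/n)$. Any limit point of the endpoints $t_n$ as $n\to\infty$ has the required property. □

*Proof of Proposition 4.4.* We use induction on $r$. For $r=0$, take $V^+=0$, $E=0$ and $C_0=1$. Let $r\ge1$.

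*The spaces.* Put $m_1=m(m+1)^r$ and $s=rm_1$. Lemma 4.3 gives spaces $E_1$ and $U$ and a constant $K_1$. Define
$$V_{\mathrm{low}}=U+\{q-q^{[r]}:q\in V\}+\operatorname{span}\{q(\cdot+t)-q:q\in V,\ t\in E_1\}\subset\mathscr P_{r-1}(X).$$
Choose $m'\le m^{C_r}$ that bounds both $\dim V_{\mathrm{low}}$ and $m+\dim E_1$. The induction hypothesis, applied with $m'$, gives $V_{\mathrm{low}}^+$ and $E_{\mathrm{low}}$. Set
$$V^+=V_{\mathrm{low}}^++\{q^{[r]}:q\in V\}+U^{(2)},\qquad E=E_{\mathrm{low}}+E_1.$$
These spaces have dimension at most $m^{C_r}$ and do not depend on $\eta$, $x$ or $H$. The remainders $\tilde q$ of Lemma 4.3 belong to $V^+$.

*The shift.* Let $K_2$ be the constant of Lemma 4.2 for dimension $m_1$ and radius $\eta/2$. Put
$$\zeta=1/K_2,\qquad\eta'=\zeta/(2\kappa K_1K_2),\qquad\tau=(\eta'/m')^{C_{r-1}}.$$
Then $(\eta/m)^{C_r}\le\tau\le\eta'\le\zeta\le\eta/2$.

By induction, there is $t_{\mathrm{low}}\in E_{\mathrm{low}}$ of norm at most $\eta'$ such that every point of $x+t_{\mathrm{low}}+H+E_1$ is an $(\eta',\tau)$-anchor for $(V_{\mathrm{low}},V_{\mathrm{low}}^+,E_{\mathrm{low}})$.

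Next consider the polynomials $t\mapsto q(x+t_{\mathrm{low}}+h+t)$ on $E_1$, for $q\in V$ and $h\in H$. They span a space of dimension at most $m_1$, and the degree-$r$ part of each is $q^{[r]}|_{E_1}$. Apply Lemma 4.2 to this space, and call the resulting center $t_{\mathrm{top}}\in E_1$. Put $t_0=t_{\mathrm{low}}+t_{\mathrm{top}}$, so that $\|t_0\|\le\eta$. For every $y\in x+t_0+H$, we obtain
$$R_s(q;E_1)\le K_2\|Dq(y+t)|_{E_1}\|\qquad(q\in V,\ t\in E_1,\ \|t\|\le\zeta).\tag{3}$$

*The anchor property.* Fix such a $y$, and let $\|y'\|\le2$ and $\Delta_{V^+}(y,y')\le\tau$. Since $y$ is an anchor for the lower-degree system, there is $t_1\in E_{\mathrm{low}}$ with $\|t_1\|\le\eta'$ such that $y_1=y'+t_1$ agrees with $y$ on $V_{\mathrm{low}}$. Moreover,
$$\Delta_{V^+}(y,y_1)\le\tau+\kappa\eta'\le2\kappa\eta'.$$
Put $w(q)=q(y)-q(y_1)$. The lower-order part of $q$ and every element of $U^{(2)}$ take equal values at $y$ and $y_1$. By Lemma 4.3 and (3),
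$$|w(q)|=|\tilde q(y)-\tilde q(y_1)|\le2\kappa\eta'K_1R_s(q;E_1)\le\zeta\,\|Dq(y+t)|_{E_1}\|$$
for all $t\in E_1$ with $\|t\|\le\zeta$. Lemma A.1 gives $t_2\in E_1$, of norm at most $\zeta$, with $q(y+t_2)-q(y)=w(q)$ for all $q\in V$. Since $q(\cdot+t_2)-q\in V_{\mathrm{low}}$,
$$q(y_1+t_2)=q(y_1)+q(y+t_2)-q(y)=q(y).$$
Thus $t_1+t_2\in E$ is a correction of norm at most $\eta$. □

### A.2 Proof of Theorem 3.1

Let $X=\mathbb R^\Omega$ with the $\ell_1$ norm. Once the earlier pooled values are fixed, each pooled coordinate is a form of degree $r$ on $X$. The network can therefore be evaluated at every $y\in X$. Let $V_\ell(y)$ be spanned by the total mass and by the forms used in the first $\ell$ stages on input $y$. Induction over the stages shows that
$$\Delta_{V_\ell(y)}(y,y')=0\quad\Longrightarrow\quad z_i(y')=z_i(y)\text{ for all }i\le\ell.\tag{4}$$
In that case $V_{\ell+1}(y')=V_{\ell+1}(y)$ if $\ell<L$, and $g(y')=g(y)$ if $\ell=L$.

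*Parameters.* Let $C$ be the constant of Proposition 4.4. Set $m_0=LM+1$ and $\eta_0=\tau_0=a$, and define
$$m_\ell=m_{\ell-1}^C,\qquad\eta_\ell=\frac{\tau_{\ell-1}}{6\kappa m_\ell},\qquad\tau_\ell=\Big(\frac{\eta_\ell}{m_{\ell-1}}\Big)^C,\qquad Q=\Big\lceil\frac{4\kappa\,m_L(2m_L+1)^r}{\tau_L}\Big\rceil.$$
Each step raises $\max\{m_\ell,1/\tau_\ell\}$ to at most a fixed power, and its initial value is at most $(M/a)^L$. Hence $Q\le(M/a)^{C_r^L}$.

*The invariant.* Call a probability measure *consistent* if all answers received so far are valid for it. The true input is always consistent. After round $\ell$, the algorithm holds a consistent $\rho_\ell$, a vector $b_\ell\in X$, and spaces $V_\ell^+$ and $E_\ell$ of dimension at most $m_\ell$. With $y_\ell=(1-a)\rho_\ell+b_\ell$, these satisfy:

1. $y_\ell$ has mass one and is an $(\eta_\ell,\tau_\ell)$-anchor for $(V_\ell(y_\ell),V_\ell^+,E_\ell)$.
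2. $b_\ell+t\ge0$ for all $t\in E_\ell$ with $\|t\|\le\eta_\ell$.
3. $\Delta_{V_\ell^+}\big(y_\ell,(1-a)\rho'+b_\ell\big)\le\tau_\ell/2$ for every consistent $\rho'$.

For $\ell=0$, take any $\rho_0$ and any point mass $\delta_*$. Put $b_0=a\delta_*$ and $E_0=\mathbb R\delta_*$, and let $V_0^+$ be spanned by the total mass. All three properties hold.

*The queries of round $\ell$.* Apply Proposition 4.4 to $V_\ell(y_{\ell-1})$ with $m=m_{\ell-1}$, obtaining $V_\ell^+$ and $E_\ell$. For an Auerbach basis $(e_i)$ of $E_\ell$, put $c=2\eta_\ell\sum_i|e_i|$, with absolute values taken coordinatewise. Then $\|c\|\le2\eta_\ell m_\ell$, and $c+t\ge0$ for all $t\in E_\ell$ with $\|t\|\le2\eta_\ell$. Define
$$W=\operatorname{span}\big\{\rho\mapsto q\big((1-a)\rho+b_{\ell-1}+c+t\big):q\in V_\ell^+,\ t\in E_{\ell-1}+E_\ell\big\}.$$
Its dimension is at most $m_\ell(2m_\ell+1)^r\le Q$.

By Lemma 4.1(2), a polynomial of norm one agrees on probability measures with $\kappa\int f\,\mathrm d\rho^{\otimes r}$, where
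$$f(x_1,\dots,x_r)=\kappa^{-1}\sum_kT_k(\delta_{x_1},\dots,\delta_{x_k})\in[-1,1].$$
The algorithm asks these queries for an Auerbach basis of $W$. It then chooses any consistent $\rho_\ell$.

*The update.* Apply Proposition 4.4 with $\eta=\eta_\ell$, $H=E_{\ell-1}$ and $x=(1-a)\rho_\ell+b_{\ell-1}+c$, obtaining $t_0\in E_\ell$. We have $\|c+t_0\|\le3\eta_\ell m_\ell\le1$. Therefore $\|x+t_0\|\le2$, and property 3 for the previous round gives
$$\Delta_{V_{\ell-1}^+}(y_{\ell-1},x+t_0)\le\tau_{\ell-1}/2+3\kappa\eta_\ell m_\ell=\tau_{\ell-1}.$$
By property 1, there is $t_1\in E_{\ell-1}$ with $\|t_1\|\le\eta_{\ell-1}$ such that $y_\ell=x+t_0+t_1$ agrees with $y_{\ell-1}$ on $V_{\ell-1}(y_{\ell-1})$. Set
$$b_\ell=(b_{\ell-1}+t_1)+(c+t_0).$$

The point $y_\ell$ has mass one, and $V_\ell(y_\ell)=V_\ell(y_{\ell-1})$ by (4). It lies in $x+t_0+H$, so property 1 holds. Property 2 holds because $b_{\ell-1}+t_1\ge0$ and $c+t_0+t\ge0$. In particular, $b_\ell\ge0$ and $\|b_\ell\|=a$.

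For $q\in V_\ell^+$ with $\|q\|\le1$, the polynomial $\rho\mapsto q((1-a)\rho+b_\ell)$ thus belongs to $W$ and has norm at most one. Its Auerbach coordinates have magnitude at most one. Its values at two consistent measures therefore differ by at most $2\kappa\dim W/Q\le\tau_\ell/2$. This is property 3.

*The output.* The algorithm returns $g(y_L)$. For the true input $\rho$, properties 1 and 3 give $t\in E_L$ with $\|t\|\le\eta_L$ such that $\mu=(1-a)\rho+b_L+t$ agrees with $y_L$ on $V_L(y_L)$. The vector $b_L+t$ is nonnegative and has mass $a$. By (4), $g(y_L)=g(\mu)$. □

### A.3 Proof of Theorem 3.2

An SQ algorithm supplied with exact answers is a pooling network, and continuous networks form a subclass of all networks. This gives the left-hand inequalities.

*Statistical queries.* Let $g\in\mathcal G^{(r)}_{L,M}$ approximate $F$ within $\varepsilon$. By compactness, $F$ is uniformly continuous in $W_1$. Choose a finite net $\Omega_0\subset\Omega$ and a continuous partition of unity $(\chi_x)_{x\in\Omega_0}$ supported near the net points. If the net is fine enough, then
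$$\bar\rho=\sum_{x\in\Omega_0}\Big(\int\chi_x\,\mathrm d\rho\Big)\delta_x\qquad\text{satisfies}\qquad|F(\bar\rho)-F(\rho)|\le\delta/2\quad\text{for all }\rho.$$
A query $f$ to $\bar\rho$ is the same as the continuous query $\sum f(x_1,\dots,x_r)\,\chi_{x_1}\otimes\cdots\otimes\chi_{x_r}$ to $\rho$, which is bounded by one. Apply Theorem 3.1 on $\Omega_0$ with $a=\delta/(2\Lambda)$. The output is within $\varepsilon+\Lambda a+\delta/2=\varepsilon+\delta$ of $F(\rho)$.

*Continuous networks.* We convert this algorithm using shifted grids, as in Kolmogorov (1957). Pad each round to $Q$ queries, extend the algorithm to inconsistent answers using zero queries, and clip all outputs to the range of $F$.

Put $\tau=1/Q$. For $j=0,\dots,Q$, tile $\mathbb R^Q$ by cubes of side $\tau$ with corners in $\tau(\mathbb Z+\frac j{Q+1})^Q$. Let $\lambda_j(z)$ be the distance from $z$ to the cube boundaries of tiling $j$. Each coordinate is closer than $\tau/(2Q+2)$ to at most one of the $Q+1$ shifted lattices. Hence $\max_j\lambda_j(z)\ge\tau/(2Q+2)$.

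We run one copy of the algorithm for each word $I$ over $\{0,\dots,Q\}$, starting with weight $w_\emptyset=1$. If copy $I$ has query vector $f_I$, stage $|I|+1$ pools
$$Z_I=\int w_If_I\,\mathrm d\rho^{\otimes r}.$$
Copy $Ij$ receives as its answer the center of the cube of tiling $j$ that contains $Z_I/w_I$. Its weight is $w_{Ij}=w_I\lambda_j(Z_I/w_I)$, or zero if $w_I=0$.

The weights are continuous functions of the pooled vectors, since each $\lambda_j$ is bounded and continuous. Where $w_I>0$, the answers given to copy $I$ are locally constant. Queries and outputs are bounded, so their products with $w_I$ are continuous everywhere. The final weights sum to at least $(\tau/(2Q+2))^L$, so the weighted average of the outputs is a continuous readout.

Every copy of positive weight has received valid answers, so the error is at most $\varepsilon+\delta$. The latent dimension is at most $(Q+1)^L$, which satisfies the stated bound after increasing $C_r$. □

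### A.4 Proof of Theorem 3.4

Put $m=LM+1$, $\eta=a/(120L)$, $\xi=\eta^2/(2m^2)$ and $\tau_0=\xi/(40Lm)$. We regard the spaces $V_\ell(\cdot)$ of Appendix A.2 as spaces of functions on $\Omega$ that contain the constants.

*An ideal process.* First let $\rho$ be drawn from a finitely supported prior. For each query $f$, draw an independent, uniformly shifted grid of mesh $\xi$, and reveal the cell containing $\int f\,\mathrm d\rho$. Let $\mathcal F_\ell$ be generated by the grids and cells of the first $\ell$ rounds. Put $\rho_\ell=\mathbb E[\rho\mid\mathcal F_\ell]$ for $0\le\ell\le L$, and $\rho_{L+1}=\rho$.

We construct probability measures $\mu_\ell$ and a decreasing sequence of functions $\theta_\ell:\Omega\to[0,1]$ such that
$$\mu_\ell\ge\theta_\ell\rho_\ell+\eta\mu_{\ell-1}\qquad(\ell\ge1).\tag{5}$$
Start with $\theta_0=1$, $\mu_0=\rho_0$, $\theta_1=1-\eta$ and $\mu_1=(1-\eta)\rho_1+\eta\mu_0$.

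In round $\ell$, restrict $V_\ell(\mu_{\ell-1})$ to the support of $\mu_{\ell-1}$, and choose an Auerbach basis $(f_j)$ for the norm of $L^1(\mu_{\ell-1})$. The Hahn–Banach theorem gives functions $h_j$ with $|h_j|\le1$ and $\int f_ih_j\,\mathrm d\mu_{\ell-1}=\mathbf 1\{i=j\}$. Define
$$G_\ell=\Big\{x\in\operatorname{supp}\mu_{\ell-1}:\sum_j|f_j(x)|\le m/\eta\Big\},\qquad\theta_{\ell+1}=(1-\eta)\,\theta_\ell\mathbf 1_{G_\ell}.$$
Since $\int\sum_j|f_j|\,\mathrm d\mu_{\ell-1}\le m$, we have $\mu_{\ell-1}(G_\ell^c)\le\eta$. The queries of round $\ell$ are $(\eta/m)\theta_{\ell+1}f_j$. They are bounded by one and determined by $\mathcal F_{\ell-1}$. Put
$$s_j=\int\theta_{\ell+1}f_j\,\mathrm d(\rho_{\ell+1}-\rho_\ell),\qquad\mu_{\ell+1}=\mu_\ell+\theta_{\ell+1}(\rho_{\ell+1}-\rho_\ell)-\sum_js_jh_j\,\mu_{\ell-1}.$$

Both $\rho_\ell$ and $\rho_{\ell+1}$ are averages of measures whose query values lie in the cells revealed in round $\ell$. Thus $\sum_j|s_j|\le m^2\xi/\eta=\eta/2$. By (5),
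$$\mu_{\ell+1}-\theta_{\ell+1}\rho_{\ell+1}-\eta\mu_\ell\ \ge\ (1-\eta)(\mu_\ell-\theta_\ell\rho_\ell)-\tfrac\eta2\mu_{\ell-1}\ \ge\ 0,$$
so (5) persists.

The difference $\mu_{\ell+1}-\mu_\ell$ is supported on $\operatorname{supp}\mu_{\ell-1}$ and annihilates every $f_j$. It therefore annihilates $V_\ell(\mu_{\ell-1})$, which equals $V_\ell(\mu_\ell)$ by (4) and the previous step. In particular, $\mu_{\ell+1}$ has mass one. At the end, $g(\mu_{L+1})=g(\mu_L)$. This value is determined by $\mathcal F_L$, and we take it as the output.

*Distance to the input.* The function $\theta_\ell\mathbf 1_{G_\ell^c}$ is determined by $\mathcal F_{\ell-1}$, and $\theta_\ell\rho_{\ell-1}\le\mu_{\ell-1}$. Hence
$$\mathbb E\int\theta_\ell\mathbf 1_{G_\ell^c}\,\mathrm d\rho=\mathbb E\int\theta_\ell\mathbf 1_{G_\ell^c}\,\mathrm d\rho_{\ell-1}\le\eta.$$
Also, $\theta_\ell-\theta_{\ell+1}\le\eta+\theta_\ell\mathbf 1_{G_\ell^c}$ and $\mu_{L+1}\ge\theta_{L+1}\rho$. Summing gives
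$$\mathbb E\,\mathrm{TV}(\mu_{L+1},\rho)\le\mathbb E\int(1-\theta_{L+1})\,\mathrm d\rho\le(2L+1)\eta\le a/40.$$
The distance therefore exceeds $a/2$ with probability at most $1/20$.

*Noisy answers and worst-case inputs.* The probability that some true query value lies within $\tau_0$ of a grid boundary is at most $2Lm\tau_0/\xi=1/20$. Otherwise, all answers of tolerance $\tau_0$ identify the ideal cells.

Say that an algorithm *succeeds* on $\rho$ if all such answers lead to an output $g(\mu)$ with $\mathrm{TV}(\mu,\rho)\le a/2$. Fixing the grids shows that, for every finitely supported prior, some deterministic algorithm succeeds with probability at least $9/10$.

Take a finite $\tau_0/4$-net of $\mathcal P(\Omega)$ in total variation. There are finitely many patterns of success on this net. The minimax theorem therefore gives a distribution over algorithms that succeeds with probability at least $9/10$ at each net point. Answers of tolerance $\tau_0/2$ for an arbitrary $\rho$ have tolerance $\tau_0$ for its nearest net point. Finally, $\tau_0/4\le a/2$ and $\tau_0/2\ge ca^2/(L^6M^3)$. □

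## B STAGES AND ARITY

### B.1 Proof of Theorem 3.5

*Representation and stability.* Put $B=n(L+1)\le d^2$. An attention head with query $u$, key $Be$ and value $c_\ell(x)$ returns $\langle u,\mathbf m_\ell\rangle$. The function $\sigma$ has $n+2$ breakpoints, so a ReLU network of constant depth and width $O(d)$ then computes $c_{\ell+1}(x)$. After $L$ such layers, scalar pooling and a clipped linear readout give $F_L$.

Since $\|\mathbf m_{\ell-1}\|_\infty\le B$, each $c_\ell(x)e_j$ is $(B+1)$-Lipschitz in $x$ for the $\ell_1$ norm. It is also $n$-Lipschitz in $\mathbf m_{\ell-1}$ for the $\ell_\infty$ norm. Consequently,
$$\|\mathbf m_\ell(\rho)-\mathbf m_\ell(\rho')\|_\infty\le B(B+1)W_1(\rho,\rho')+Bn\|\mathbf m_{\ell-1}(\rho)-\mathbf m_{\ell-1}(\rho')\|_\infty.$$
The same estimate applies to the final pooling. Thus $F_L$ is $d^{O(L)}$-Lipschitz in $W_1$, and is $\Lambda$-stable with $\Lambda=d^{O(L)}$.

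*Hard inputs.* Draw $v_1,\dots,v_L\in\{0,1\}^n$ and $b\in\{0,1\}$ independently and uniformly. Set $v_0=0$ and $v_{L+1}=(b,\dots,b)$. To sample a token from $\rho_v$, choose a level $i\in[L+1]$, an index $j\in[n]$, and $u\in\{0,1\}^n$ independently and uniformly. Let $p$ and $e$ be the indicator vectors of $i$ and $j$, and put
$$y=\langle u,v_{i-1}\rangle+v_{i,j}\pmod 2.$$
If $\mathbf m_{\ell-1}=v_{\ell-1}$, then (1) gives $c_\ell=\mathbf 1\{i=\ell\}v_{\ell,j}$ and $\mathbf m_\ell=v_\ell$. Hence $F_L(\rho_v)=b$.

*One string per round.* Let $\nu$ be the uniform law on $(i,j,u,y)$. Then $\rho_v=(1+h_v)\nu$, where $h_v=(-1)^{y+\langle u,v_{i-1}\rangle+v_{i,j}}$. For $\ell\le L$, the probability measure
$$\rho_v^{(\ell)}=\big(1+h_v\mathbf 1\{i\le\ell\}\big)\nu$$
depends only on $v_1,\dots,v_\ell$. Condition on $v_1,\dots,v_{\ell-1}$ and fix an $r$-wise query $f$. We claim that
$$\mathbb E\Big|\int f\,\mathrm d\rho_v^{\otimes r}-\int f\,\mathrm d\big(\rho_v^{(\ell)}\big)^{\otimes r}\Big|^2\le4^r2^{-n}.\tag{6}$$

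Fix the levels and indices $(i_t,j_t)_{t\le r}$ of the $r$ tokens, and expand both product densities. Their difference has one term for each $S\subset[r]$ that contains some $t$ with $i_t>\ell$. Up to sign, the integral of this term against $f$ is a Fourier coefficient of $f$ in the variables $(u_t,y_t)_{t\le r}$. Its frequency is $(v_{i_t-1},1)$ in each block $t\in S$, and zero elsewhere.

One block of this frequency contains a uniformly random string among $v_\ell,\dots,v_L$. Each frequency therefore occurs with probability at most $2^{-n}$. By Parseval's identity, the term has second moment at most $2^{-n}$. The triangle inequality over $S$ and over the levels and indices proves (6).

Given an $(r,L,Q,1/Q)$-algorithm, answer round $\ell$ exactly according to $\rho_v^{(\ell)}$. The queries of that round then depend only on $v_1,\dots,v_{\ell-1}$, and the output does not depend on $b$. By (6), some answer is invalid for $\rho_v$ with probability at most $LQ^34^r2^{-n}$. If this is less than $1/2$, then for some $v_1,\dots,v_L$ the answers are valid for both values of $b$. Thus any algorithm that always has error less than $1/2$ satisfies
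$$Q^3\ge2^{n-1}/(L4^r).\tag{7}$$

*Transfer to exact networks.* Suppose that $g\in\mathcal G^{(r)}_{L,M}$ approximates $F_L$ within $1/3$. Apply Theorem 3.1 on the finite support of $\nu$ with $a=1/(10\Lambda)$. The resulting algorithm has error at most $1/3+1/10<1/2$, and $Q\le(10\Lambda M)^{C_r^L}$. By (7), $M>2^{cd}$ for some $c=c(r,L)>0$ and all large $d$. □

### B.2 Proof of Corollary 3.6

Theorem 3.2 gives an $(r,L,Q,1/Q)$-algorithm with error $\varepsilon+\delta$. We replace each query $f$ by unary features in the same round, using the greedy decomposition of Frieze & Kannan (1999).

Put $\xi=1/(Q\Gamma^r)$, and start with the residual $R=f$. Suppose that some Borel $p:\Omega\to[0,1]$ has $|\langle R,p^{\otimes r}\rangle|>\xi$ in $L^2(\nu^{\otimes r})$. Subtracting $\pm\xi p^{\otimes r}$ with the appropriate sign lowers $\|R\|_2^2$ by at least $\xi^2$. The process stops after at most $\xi^{-2}$ steps, with functions $p_k$.

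If $\rho\le\Gamma\nu$, then $p=\Gamma^{-1}\mathrm d\rho/\mathrm d\nu$ is admissible in the stopping condition. Hence
$$\Big|\int f\,\mathrm d\rho^{\otimes r}-\sum_k\pm\xi\Big(\int p_k\,\mathrm d\rho\Big)^r\Big|\le\Gamma^r\xi=1/Q.$$
Thus $Q\xi^{-2}=\Gamma^{2r}Q^3$ unary features per stage supply valid answers. □

### B.3 Proof of Corollary 3.7

The functional is $2$-stable. Theorem 3.4 with $a=1/10$ gives a randomized algorithm whose error is less than $1/2$ with probability at least $9/10$.

Let $\nu$ be uniform, and let $\rho_S=(1+\prod_{i\in S}x_i)\nu$ for $S\ne\emptyset$. Then $F(\nu)=0$ and $F(\rho_S)=1$. Answer all queries exactly according to $\nu$. By Parseval's identity, each answer is invalid for at most $\tau^{-2}$ of the measures $\rho_S$.

Suppose that $L(LM+1)\tau^{-2}\le(2^d-1)/2$. Then, for some $S$, all answers are valid for $\rho_S$ with probability at least $1/2$. The output would exceed $1/2$ with probability at least $2/5$ and be below $1/2$ with probability at least $9/10$, which is impossible. Hence $L(LM+1)\tau^{-2}>(2^d-1)/2$. Substituting the value of $\tau$ gives $L^{14}M^7\ge c'2^d$ for a universal $c'>0$, and the claim follows. □
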